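\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bu}{\mathbf{u}}

\begin{document}
\title{Compound quantum wiretap channels with an informed sender or a classical receiver: a proof by counting dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the coding theorems of Cai, Cai and Deppe for finite-dimensional compound channels with a quantum wiretapper. It yields the multi-letter secrecy capacity when the sender knows the channel state, for a classical or quantum receiver and any set of states. For a classical receiver and finitely many states it also covers an uninformed sender. Their single-letter lower bounds follow. Their single-letter upper bound is false, by a result of Tikku, Berta and Renes. We prove its multi-letter form and include a counterexample that can be checked by hand.
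\end{abstract}

\section{Introduction}
A compound wiretap channel combines the compound channel of \cite{BBT} with the wiretap channel of \cite{Wyn}. A state $t\in\theta$, fixed during the transmission, selects a channel $W_t$ to the legal receiver and a channel $V_t$ to a wiretapper. In every state, the receiver should recover the message and the wiretapper's information about it should tend to zero. The receiver is never told $t$. If the sender is, one speaks of channel state information (CSI) at the transmitter.

The classical problem was treated in \cite{LKPS} and \cite{BBS}. Cai, Cai and Deppe \cite{CCD} made the wiretapper quantum. Their Theorem~1 concerns a classical receiver and finite $\theta$, and gives a capacity formula with CSI and a lower bound without CSI. Their Theorems~2 and~3 give the capacity with CSI for a quantum receiver, for finite and for arbitrary $\theta$.

We prove all three theorems, with one necessary correction. The formula with CSI in \cite[Theorem~1]{CCD} is printed as a single-letter equality. It is a valid lower bound, but equality fails even for one state \cite[Theorem~3]{TBR}. We prove that lower bound and the equality in multi-letter form. The journal version \cite{BCCD} also passes to a multi-letter expression.

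The proofs in \cite{CCD} use the gentle measurement lemma \cite{Win}, the operator Chernoff bound \cite{AW} and the compound codes of \cite{BBS}. For a quantum receiver they announce the state with a compound code \cite{BB} and then quote the wiretap coding theorem of \cite{CWY,Dev}. The shortest later route that we know goes through one-shot bounds. Leakage is controlled by pinching and operator concavity \cite{Hay}, by a logarithmic trace inequality \cite{CGHHL}, or by convex splitting \cite{Wil}, and decoding by the pretty good measurement \cite{Che}. One must then evaluate quantum R\'enyi or hypothesis testing quantities for long blocks, and still deal with the unknown state.

None of these tools is needed here. We list the codebooks of all states \emph{in order of increasing output entropy} and orthogonalize the typical subspaces of their codewords along the list. Everything that precedes a codeword then has too small a dimension to disturb it. Thus one projective measurement serves all states, and the state is neither announced nor estimated. Secrecy follows from another dimension count and a variance. The estimates in the direct part rest on the inequalities of Markov and Cauchy--Schwarz and on the nonnegativity of relative entropy, and no coding theorem is quoted.

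Several ingredients are known. The randomized encoder goes back to \cite{Wyn} and the approximation of infinite $\theta$ to \cite{BBT}. For a single channel, decoding by successive orthogonalization is a quantum form of Feinstein's construction \cite{Fei}. It occurs in Winter's maximal codes \cite[Remark~11]{Win}, where the analysis uses gentle measurement, and with random codes in the work of Farkas \cite{Far}. The variance argument is familiar from privacy amplification \cite{RK} and decoupling \cite{HHWY}. What we have not met elsewhere is the ordering by entropy, which reduces decoding for the whole compound channel to the two inequalities (\ref{rank}) and (\ref{order}) below.

Section~\ref{sec:cq} proves three elementary facts about a single classical quantum channel. Section~\ref{sec:ccq} constructs the code and treats the classical receiver. Section~\ref{sec:qq} applies the same code to a quantum receiver and an arbitrary set of states.

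\section{Classical Quantum Channels}\label{sec:cq}
All Hilbert spaces are finite-dimensional and logarithms are natural. We write $S(\rho)=-\tr\rho\log\rho$, and $\|\cdot\|_1$, $\|\cdot\|_2$ for the trace and Hilbert--Schmidt norms.

Let $p$ be a distribution on a finite set, and let $u\mapsto\rho(u)$ assign to each element a state on a space of dimension at most $d$. Put
\[
\bar\rho=\sum_u p(u)\rho(u),\qquad s=\sum_u p(u)S(\rho(u)).
\]
The Holevo quantity is $\chi=S(\bar\rho)-s$. For a word $\bu=(u_1,\dots,u_n)$ let $\rho(\bu)=\rho(u_1)\otimes\dots\otimes\rho(u_n)$. Random words have distribution $p^n$, so $\Ex\rho(\bu)=\bar\rho^{\otimes n}$. Fix $0<\delta\le1$ and set
\begin{equation}\label{eps}
\epsilon=2e^{-n\delta^2/(4d)}\ \ge e^{-n\delta}.
\end{equation}
The \emph{typical projector} $P(\bu)$ is the spectral projector of $\rho(\bu)$ for the interval $[e^{-n(s+\delta)},e^{-n(s-\delta)}]$.

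\begin{Lemma}\label{typ}
We have
\begin{gather*}
\tr P(\bu)\le e^{n(s+\delta)},\qquad
\rho(\bu)P(\bu)\le e^{-n(s-\delta)}\,\id,\\
\Ex\tr\rho(\bu)(\id-P(\bu))\le\epsilon .
\end{gather*}
\end{Lemma}
\begin{IEEEproof}
The first two bounds follow from the definition. For the third, draw $u$ from $p$, and then draw an eigenvalue $\lambda$ of $\rho(u)$, listed with multiplicity, with probability $\lambda$. The variable $Y=-\log\lambda\ge0$ has $\Ex Y=s$ and $\Ex e^Y\le d$. We must bound the probability that a sum of $n$ independent copies of $Y$ differs from $ns$ by more than $n\delta$. For $|r|\le1$ the exponential series gives $e^{rY}\le1+rY+r^2e^Y$, hence $\Ex e^{r(Y-s)}\le e^{r^2d}$. Markov's inequality with $r=\pm\delta/(2d)$ bounds each tail by $\epsilon/2$.
\end{IEEEproof}

Let $Q$ be the typical projector of $\bar\rho^{\otimes n}$, obtained from the constant channel $u\mapsto\bar\rho$. It satisfies Lemma~\ref{typ} with $S(\bar\rho)$ in place of $s$. Splitting $\bar\rho^{\otimes n}$ along $Q$ gives, for every projector $F$,
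\begin{equation}\label{small}
\tr\bar\rho^{\otimes n}F\le\epsilon+e^{-n(S(\bar\rho)-\delta)}\tr F
\end{equation}
(compare \cite[Lemma~4]{Win}).

\begin{Lemma}\label{cover}
If $\bu_1,\dots,\bu_L$ are independent random words and $L\ge e^{n(\chi+3\delta)}$, then
\[
\Ex\Big\|\frac1L\sum_{l=1}^L\rho(\bu_l)-\bar\rho^{\otimes n}\Big\|_1\le5\sqrt\epsilon .
\]
\end{Lemma}
\begin{IEEEproof}
Put $X(\bu)=QP(\bu)\rho(\bu)$, so that
\[
\rho(\bu)-X(\bu)=(\id-Q)\rho(\bu)+Q(\id-P(\bu))\rho(\bu).
\]
For a projector $G$ and a state $\omega$, Cauchy--Schwarz gives $\|G\omega\|_1\le\|G\sqrt\omega\|_2=\sqrt{\tr G\omega}$. Hence $\Ex\|\rho(\bu)-X(\bu)\|_1\le2\sqrt\epsilon$. Replacing $\rho$ by $X$ in the sample mean and in its expectation therefore costs at most $4\sqrt\epsilon$.

What remains is $\Delta=\frac1L\sum_lX(\bu_l)-\Ex X(\bu)$. Its rank is at most $\tr Q$, so $\|\Delta\|_1^2\le\tr Q\cdot\|\Delta\|_2^2$. Variances of independent terms add, and $\|X(\bu)\|_2^2\le\tr\rho(\bu)^2P(\bu)\le e^{-n(s-\delta)}$. Thus
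\[
\Ex\|\Delta\|_1^2\le\frac{e^{n(S(\bar\rho)+\delta)}e^{-n(s-\delta)}}{L}\le e^{-n\delta}\le\epsilon,
\]
and $\Ex\|\Delta\|_1\le\sqrt\epsilon$.
\end{IEEEproof}

The following weak form of Fannes' inequality \cite{Fan} turns distance into information.

\begin{Lemma}\label{leak}
Let $\omega_1,\dots,\omega_J$ and $\tau$ be states in dimension $N$ with $\|\omega_j-\tau\|_1\le\eta$ for all $j$, where $\eta>0$. For every distribution of $j$, the Holevo quantity of the $\omega_j$ is at most $\eta+2\eta\log(N+N/\eta)$.
\end{Lemma}
\begin{IEEEproof}
Let $\bar\omega$ be the average state and $\omega_j'=(\omega_j+\eta\,\id/N)/(1+\eta)$. Then $\|\bar\omega-\omega_j\|_1\le2\eta$, and $\log\omega_j'$ has operator norm at most $\ell=\log(N+N/\eta)$. Since relative entropy is nonnegative,
\begin{align*}
S(\bar\omega)\le-\tr\bar\omega\log\omega_j'
&\le-\tr\omega_j\log\omega_j'+2\eta\ell\\
&\le S(\omega_j)+\eta+2\eta\ell .
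\end{align*}
The last step holds because $\omega_j'$ commutes with $\omega_j$ and dominates $\omega_j/(1+\eta)$. Now average over $j$.
\end{IEEEproof}

\section{Classical Compound Quantum Wiretap Channels}\label{sec:ccq}
Let $A$ and $B$ be finite alphabets and $\theta=\{1,\dots,T\}$. For each $t$, let $W_t$ be a classical channel from $A$ to $B$, and let $V_t$ map $A$ to states on a Hilbert space $H$. We identify distributions with diagonal states and subsets with diagonal projectors. Then $W_t$ and $V_t$ are special quantum channels, and the Holevo quantity of a classical output is the mutual information.

An $(n,J_n)$ code with CSI has distributions $E_t(j)$ on $A^n$ and disjoint decoding sets $D_j\subset B^n$, for $j=1,\dots,J_n$. Without CSI, $E_t$ may not depend on $t$. A rate $R\ge0$ is achievable if there are codes with $\liminf\frac1n\log J_n\ge R$ and
\begin{align}
\sup_t\max_j\ \tr W_t^{\otimes n}(E_t(j))(\id-D_j)&\to0,\label{rel}\\
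\sup_t\ \chi(J;Z_t^n)&\to0.\label{sec}
\end{align}
Here $J$ is the uniformly distributed message and $\chi(J;Z_t^n)$ is the Holevo quantity of the states $V_t^{\otimes n}(E_t(j))$. The suprema of the achievable rates with and without CSI are $C_{S,CSI}$ and $C_S$.

An \emph{ensemble} $U$ of length $k$ is a distribution $p$ on a finite set together with an input $\xi(u)$ for $k$ channel uses for each element $u$. In this section $\xi(u)$ is a distribution on $A^k$. We write $\chi(U;B_t^k)$ and $\chi(U;Z_t^k)$ for the Holevo quantities of the outputs of $W_t^{\otimes k}$ and $V_t^{\otimes k}$. With suprema over ensembles of length $k$, define
\begin{align}
a_k&=\inf_t\sup_U\big[\chi(U;B_t^k)-\chi(U;Z_t^k)\big],\label{ak}\\
b_k&=\sup_U\big[\min_t\chi(U;B_t^k)-\max_t\chi(U;Z_t^k)\big].\notag
\end{align}
Both sequences are nonnegative and $O(k)$, and product ensembles show that they are superadditive. By Fekete's lemma, $a_k/k$ and $b_k/k$ converge to their suprema. The numbers $a_1$ and $b_1$ are the two expressions in \cite[Theorem~1]{CCD}.

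\begin{Theorem}\label{main}
For a classical compound quantum wiretap channel with finitely many states,
\[
C_{S,CSI}=\lim_{k\to\infty}\frac{a_k}{k}\ge a_1,\qquad
C_S=\lim_{k\to\infty}\frac{b_k}{k}\ge b_1 .
\]
\end{Theorem}

We state the construction for general quantum channels, so that it also serves in Section~\ref{sec:qq}.

\begin{Lemma}\label{code}
Let $(W_t,V_t)_{t=1}^T$ be pairs of quantum channels whose two output spaces have dimension at most $d$. Let $U_t=(p_t,\xi_t)$ be ensembles of length one, $R>0$ and $0<\delta\le1$. Assume one of the following.
\begin{itemize}
\item[(a)] $\chi(U_t;B_t)-\chi(U_t;Z_t)\ge R+6\delta$ for all $t$.
\item[(b)] All $W_t$ have diagonal outputs, $U_t=U$ for all $t$, and $\min_t\chi(U;B_t)-\max_t\chi(U;Z_t)\ge R+6\delta$.
\end{itemize}
For any $n$, put $J_n=\lceil e^{nR}\rceil$ and $\eta=30T^2\sqrt\epsilon$, with $\epsilon$ from (\ref{eps}). There are inputs $E_t(j)$, mutually orthogonal projectors $D_j$ and states $\tau_t$ such that, for all $t$ and $j=1,\dots,J_n$,
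\begin{equation}\label{good}
\begin{aligned}
\tr W_t^{\otimes n}(E_t(j))(\id-D_j)&\le\eta,\\
\|V_t^{\otimes n}(E_t(j))-\tau_t\|_1&\le\eta .
\end{aligned}
\end{equation}
Each $E_t(j)$ is a mixture of products of the $\xi_t(u)$, and in case (b) it does not depend on $t$. If all $W_t$ have diagonal outputs, the $D_j$ are diagonal.
\end{Lemma}

\begin{IEEEproof}
Let $\rho_t(u)=W_t(\xi_t(u))$, with average state $\bar\rho_t$ and average entropy $s_t$ under $p_t$. Number the channel states so that
\begin{equation}\label{sort}
S(\bar\rho_1)\le S(\bar\rho_2)\le\dots\le S(\bar\rho_T).
\end{equation}

\emph{1) Encoder.}
Put $K_t=\chi(U_t;Z_t)+3\delta$ in case (a) and $K_t=\max_{t'}\chi(U;Z_{t'})+3\delta$ in case (b), and let $L_t=\lceil e^{nK_t}\rceil$. We start with $2J_n$ messages. In both cases
\begin{equation}\label{size}
2J_nL_t\le8e^{n(R+K_t)}\le8e^{n(S(\bar\rho_t)-s_t-3\delta)}.
\end{equation}
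In case (a), draw independent words $\bu_{tjl}$ from $p_t^n$, for $t\le T$, $j\le2J_n$ and $l\le L_t$. In case (b), draw one such table and use it for every $t$. Set
\[
E_t(j)=\frac1{L_t}\sum_{l=1}^{L_t}\xi_t(\bu_{tjl}).
\]

\emph{2) Decoder.}
Order the triples $i=(t,j,l)$ lexicographically, and let $P_i$ be the typical projector of $\rho_t(\bu_i)$. Let $\Pi_{\le i}$ project onto the sum of the ranges of the $P_{i'}$ with $i'\le i$, and define $\Pi_{<i}$ likewise. These subspaces increase, so the differences $\Pi_{\le i}-\Pi_{<i}$ are mutually orthogonal projectors. Set
\[
D_j=\sum_{t,l}\big(\Pi_{\le(t,j,l)}-\Pi_{<(t,j,l)}\big).
\]
For diagonal outputs all these projectors are diagonal.

\emph{3) Error probability.}
Fix $i=(t,j,l)$. The dimension of a sum of subspaces is at most the sum of their dimensions. By Lemma~\ref{typ}, (\ref{size}) and (\ref{sort}),
\begin{equation}\label{rank}
\tr\Pi_{<i}\le\sum_{t'\le t}2J_nL_{t'}e^{n(s_{t'}+\delta)}
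\le8Te^{n(S(\bar\rho_t)-2\delta)}.
\end{equation}
There is a projector $F_i\le\Pi_{<i}$, independent of $\bu_i$, with
\begin{equation}\label{order}
D_j\ge P_i-F_i .
\end{equation}
In case (a) take $F_i=\Pi_{<i}$, since $D_j\ge\Pi_{\le i}-\Pi_{<i}$ and $\Pi_{\le i}\ge P_i$. In case (b) the projectors are sets. Let $F_i$ be the union of the earlier sets $P_{(t',j',l')}$ with $(j',l')\ne(j,l)$. A point of $P_i\setminus F_i$ first appears in some $P_{(t',j,l)}$, so it lies in $D_j$.

By independence, (\ref{small}) and (\ref{rank}),
\[
\Ex\tr\rho_t(\bu_i)F_i=\Ex\tr\bar\rho_t^{\otimes n}F_i\le\epsilon+8Te^{-n\delta}.
\]
Together with (\ref{order}), Lemma~\ref{typ} and (\ref{eps}), this gives
\begin{equation}\label{err}
\Ex\tr\rho_t(\bu_i)(\id-D_j)\le\min\{1,10T\epsilon\}\le10T\sqrt\epsilon .
\end{equation}

\emph{4) Secrecy and choice of the code.}
Let $\tau_t=\big(\sum_up_t(u)V_t(\xi_t(u))\big)^{\otimes n}$. Lemma~\ref{cover} gives
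\[
\Ex\|V_t^{\otimes n}(E_t(j))-\tau_t\|_1\le5\sqrt\epsilon .
\]
Let $c_j$ be the sum over $t$ of the two left-hand sides in (\ref{good}). By the last bound and (\ref{err}), $\Ex c_j\le15T^2\sqrt\epsilon=\eta/2$. Fix words for which the average of the $2J_n$ numbers $c_j$ is at most $\eta/2$. At least $J_n$ messages have $c_j\le\eta$, and we keep $J_n$ of them.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{main}]
\emph{1) Lower bound.}
Rate zero is always achievable. Fix $k$ and $0<R<a_k$, and choose $\delta\in(0,1]$ with $R+6\delta<a_k$. Regard $k$ channel uses as one, and let $d$ bound the resulting output dimensions. By (\ref{ak}) there are ensembles satisfying (a).

Lemma~\ref{code} gives codes of length $nk$ with at least $e^{nR}$ messages and with $\eta$ exponentially small in $n$. This proves (\ref{rel}), and Lemma~\ref{leak} with $N\le d^n$ proves (\ref{sec}). For other lengths, append fewer than $k$ fixed inputs, whose outputs the receiver ignores. Hence $R/k$ is achievable, and $C_{S,CSI}\ge a_k/k$ for every $k$. The same argument with (b) gives $C_S\ge b_k/k$.

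\emph{2) Upper bound.}
This part is standard. Suppose that in every state a code has average error at most $\lambda_n$ and $\chi(J;Z_t^n)\le\mu_n$, where $\lambda_n,\mu_n\to0$. By Fano's inequality, the mutual information between $J$ and the decoded message is at least $(1-\lambda_n)\log J_n-\log2$. By Holevo's bound \cite{Hol}, the mutual information between $J$ and the outcome of any measurement of the receiver is at most $\chi(J;B_t^n)$. So for all $t$ and $t'$,
\[
(1-\lambda_n)\log J_n-\log2-\mu_n\le\chi(J;B_t^n)-\chi(J;Z_{t'}^n).
\]
The uniform message and the inputs $E_t(j)$ form an ensemble of length $n$. Taking $t'=t$ shows that the left side is at most $a_n$. Without CSI the ensemble is the same in every state, so the left side is at most $b_n$. Divide by $n$ and let $n\to\infty$.
\end{IEEEproof}

The limit in Theorem~\ref{main} cannot be replaced by $a_1$. This is due to Tikku, Berta and Renes \cite[Theorem~3]{TBR}. We use their ingredients, namely a binary symmetric channel, two pure states and a repetition code, with parameters that avoid numerical optimization. The example is not used in the proofs of the theorems.

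\begin{Proposition}
There is a classical compound quantum wiretap channel with $T=1$ and $a_1=0<C_{S,CSI}$.
\end{Proposition}
\begin{IEEEproof}
Let $A=B=\{\pm1\}$, let $k>9$ be a large integer and $c=3/\sqrt k$. Put $W(y|x)=(1+cxy)/2$, and let $V(x)$ be the pure qubit state with Bloch vector $(x/\sqrt k,0,\sqrt{1-1/k})$.

A random sign with mean $r$ and a qubit with Bloch vector of length $|r|$ both have entropy $\log2-\phi(r^2)$, where
\[
\phi(z)=\sum_{i\ge1}\frac{z^i}{2i(2i-1)}.
\]
For an input of mean $m$, the receiver's entropy minus the wiretapper's is
\[
f(m)=\phi(1-1/k+m^2/k)-\phi(c^2m^2).
\]
The second derivative of $\phi(c^2m^2)$ in $m$ is $c^2/(1-c^2m^2)$. As $\phi$ is convex, we get for $|m|<1$
\[
f''(m)\ge\frac2k\,\phi'(1-1/k)-\frac9{k-9}.
\]
Since $\phi'(z)\to\infty$ as $z\uparrow1$, the function $f$ is convex for large $k$. Every ensemble of length one, with input means $m_u$, then has $\chi(U;B)-\chi(U;Z)=f(\Ex m_u)-\Ex f(m_u)\le0$. Thus $a_1=0$.

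Now send a uniform sign $U$ repeated $k$ times, and let $h$ be the binary entropy. By Hoeffding's inequality a majority vote errs with probability at most $e^{-kc^2/2}=e^{-9/2}$. Hence $\chi(U;B^k)\ge\log2-h(e^{-9/2})>0.63$. The wiretapper's two state vectors have overlap $(1-1/k)^{k/2}\ge1/2$, so $\chi(U;Z^k)\le h(1/4)<0.57$. Therefore $C_{S,CSI}\ge a_k/k>0$.
\end{IEEEproof}

\section{Classical Quantum Compound Wiretap Channels with CSI}\label{sec:qq}
Now let $\theta$ be any nonempty set, and let $W_t$ and $V_t$ be completely positive trace preserving maps between finite-dimensional spaces that do not depend on $t$. The inputs $E_t(j)$ of a code and $\xi(u)$ of an ensemble are arbitrary states, possibly entangled across channel uses. The decoder consists of positive operators $D_j$, independent of $t$, with $\sum_jD_j\le\id$. Any remainder may be added to $D_1$.

Define $C_{CSI}$ by (\ref{rel}) and (\ref{sec}), and $a_k$ by (\ref{ak}). In particular the error must vanish, that is, the tolerance $\lambda$ of \cite[Section~IV]{CCD} is arbitrarily small, as in \cite{BCCD}. The next statement comprises Theorems~2 and~3 of \cite{CCD}.

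\begin{Theorem}\label{quantum}
For finite-dimensional quantum channels and any nonempty set of states,
\[
C_{CSI}=\lim_{k\to\infty}\frac1k\inf_{t\in\theta}\sup_U\big[\chi(U;B_t^k)-\chi(U;Z_t^k)\big].
\]
The same holds with average instead of maximal error in (\ref{rel}).
\end{Theorem}
\begin{IEEEproof}
\emph{1) Lower bound.}
Fix $k$, $R>0$ and $\delta\in(0,1]$ with $R+6\delta<a_k$. Regard $k$ channel uses as one, and choose for each $t$ an ensemble satisfying (a). For finite $\theta$, Lemmas~\ref{code} and~\ref{leak} finish the argument as in Theorem~\ref{main}.

In general, give the real vector space of pairs of Hermiticity preserving linear maps the norm
\[
\|(W,V)\|=\max_{\xi}\ \max\{\|W(\xi)\|_1,\|V(\xi)\|_1\},
\]
where $\xi$ runs over input states. The pairs $(W_t,V_t)$ lie in its unit ball, and its dimension $m$ does not depend on $n$. Take a maximal set $\theta_n\subset\theta$ whose pairs are more than $n^{-3}$ apart. Comparing volumes of balls gives $|\theta_n|\le(1+2n^3)^m$.

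Apply Lemma~\ref{code} to $\theta_n$. Since $\epsilon$ depends only on $n$, $\delta$ and $d$, we have $30|\theta_n|^2\sqrt\epsilon\le n^{-2}$ for large $n$. In state $t$, the sender uses the encoder of some $t'\in\theta_n$ at distance at most $n^{-3}$. Its inputs are mixtures of product states. Changing one tensor factor at a time shows that the outputs in states $t$ and $t'$ differ by at most $n^{-2}$ in trace norm, both for the receiver and for the wiretapper.

So (\ref{good}) holds for all $t\in\theta$ with $\eta=2n^{-2}$ and $\tau_t=\tau_{t'}$. Lemma~\ref{leak} gives $\sup_t\chi(J;Z_t^{nk})=O(1/n)$. After padding as before, $R/k$ is achievable.

\emph{2) Upper bound.}
The upper bound with CSI in the proof of Theorem~\ref{main} used only the average error. It did not require classical inputs, a classical receiver or finite $\theta$, so it applies unchanged.
\end{IEEEproof}

\begin{Remark}
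Since (\ref{good}) holds for every message, the leakage of the codes in both theorems tends to zero uniformly over all message distributions. For finite $\theta$, at any fixed rate below capacity, error and leakage decay exponentially in the block length.
\end{Remark}

\end{document}
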